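# Oblique Decision Forests Are Learnable with Queries: Polynomial Time at Logarithmic Depth, Quasi-Polynomial Time at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of axis-parallel decision trees can be learned in polynomial time from value and equivalence queries. This paper studies the same problem for oblique trees, whose splits are arbitrary unknown hyperplanes, in unrestricted dimension and with no general position assumption. It is shown that a sum of $T$ oblique trees of depth $D$ is exactly learnable in time polynomial in $T$, $2^D$, the dimension and the bit length. More generally, a sum of affine pieces supported on polyhedra is learnable in time polynomial in the total number of faces. Consequently, ReLU networks of any depth are learnable in time polynomial in their size and number of activation regions. For forests of unrestricted depth, a quasi-polynomial algorithm is given, and polynomial time is ruled out if Goldreich's generator is pseudorandom on expanders. The main technique is a canonical expansion into triangular cones, whose coefficients can be measured by queries and form a tensor of low rank.

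## 1 Introduction

Many predictors divide the input space into polyhedra and use a constant or affine rule on each. Examples are oblique decision trees [12, 26], additive forests of such trees, and ReLU networks. Whether such a predictor can be reconstructed from black-box access is a basic problem of learning theory, and it is also the problem behind model extraction [30].

When each split reads one coordinate, trees and their sums are learnable in polynomial time with queries [5, 6, 9]. These algorithms combine some coordinates of one input with the remaining coordinates of another, which sets the outcomes of the splits independently. With oblique splits, most combinations of outcomes may be realized by no input at all. The hyperplanes are also unknown. One hyperplane may occur at many nodes, many may meet in one flat, and a split is invisible wherever the values on its two sides agree. Does polynomial-time learnability survive these changes? If it does not, for which forests can it be recovered?

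In this paper, it is shown that polynomial-time learnability survives at logarithmic depth, for any number of trees and any degeneracy. It is also shown that every forest is learnable in quasi-polynomial time. Under a known pseudorandomness assumption, the latter cannot be improved to polynomial time. To the author's knowledge, these are the first such bounds for oblique forests in unrestricted dimension.

Section 2 discusses earlier work, and section 3 defines the model. Section 4 explains the main idea on an example. The theorems are stated in section 5 and proved in section 6.

## 2 Related Work

Bshouty [9] learned Boolean decision trees with membership and equivalence queries. Beimel et al. [5] used multiplicity automata to learn classes that include linear combinations of conjunctions, and Beimel and Kushilevitz [6] extended this to axis-parallel boxes. Ehrenfeucht and Haussler [18] learned Boolean trees in quasi-polynomial time from random examples. The polynomial-time algorithms just mentioned do not output trees, and neither do the algorithms below. Learning by trees is studied in [8, 22].

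Arbitrary Boolean combinations of halfspaces are learnable when the dimension is constant [7, 10]. In unrestricted dimension, Baum [4] used queries to learn networks with few threshold units. Kwek and Pitt [23] learned a convex polyhedron, and also a union of polyhedra lying at positive distance from one another.

For ReLU networks, Chen, Klivans and Meka [14] learned one hidden layer from queries under Gaussian inputs. Daniely and Granot [16] extracted networks with up to two hidden layers under general position assumptions. Deeper networks are treated in [11, 28], using genericity or heuristics. Under cryptographic assumptions, no query algorithm is polynomial in the size of a general deep network [13].

Several known ideas are used below. Signed decompositions of polyhedra into cones and iterated jumps along flags are classical [20, 24, 31]. The rank update in section 6.1.4 is a layered form of the algorithm of [5], and its interpolation formula also appears in [27]. The recursion in section 6.2 is related to that of [18]. The lower bound uses indicator encodings of hyperedges as in [17], and the tabulation construction of [15, 29].

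The closest works are [5, 6, 16, 23]. This paper differs from them in three ways.

1. In [5, 6], the alphabet of the automaton comes from the coordinates. Here it consists of unknown projections of faces, which are discovered during learning.
2. In [23], the polyhedra are separated. Here they may touch, overlap and cancel.
3. In [16], the depth is bounded and general position is assumed. Here the network is arbitrary, but equivalence queries are used and the time depends on the number of regions.

## 3 Notations and Preliminaries

### 3.1 Notations

The *length* of a rational vector is its total bit length. An affine function has *height at most* $M$ if it equals $(w\cdot x-b)/q$, where $q\ge1$, $b$ and the entries of $w$ are integers of absolute value at most $M$. The abbreviation a.e. refers to Lebesgue measure. Faces of a polyhedron are nonempty and include the polyhedron itself.

### 3.2 Cells and Forests

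A *test* is a function $\eta(x)=w\cdot x-b$ with integer coefficients, where $w\neq0$ and the first nonzero entry of $w$ is positive. Proportional tests are identified. The two *outcomes* of a test are $\{\eta\ge0\}$ and $\{\eta<0\}$. A *cell* is a finite intersection of outcomes, and a *step function* is a rational linear combination of indicators of cells.

For finitely many tests on $\mathbb R^m$ and small $\delta>0$, the point $x+(\delta,\delta^2,\dots,\delta^m)$ has the same outcomes as $x$ and lies on no test hyperplane. Hence a nonempty cell has nonempty interior, and two step functions that agree a.e. agree everywhere.

The targets have the form
$$f(x)=\sum_{i=1}^s \ell_i(x)\,\mathbf 1_{P_i}(x),\qquad x\in\mathbb R^d, \tag{1}$$
where the $P_i$ are nonempty cells and the $\ell_i$ are rational affine functions. Let $n$ bound the number of distinct tests. Let $\Phi$ bound the sum over $i$ of the number of faces of $\overline{P_i}$. An *oblique forest* is a sum of decision trees with tests at the nodes and affine functions at the leaves. It has the form (1), with one term for each reachable leaf.

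### 3.3 Definitions: Learning with Queries

A *value query* returns $f(x)$ for a rational $x$. An *equivalence query* submits a hypothesis $h$ and returns a rational $x$ with $h(x)\ne f(x)$, if one exists. The learner must find a hypothesis with no counterexample. The length of the longest counterexample is denoted by $L$. Hypotheses have no access to the oracle, and all time bounds also bound their evaluation time.

By the standard conversion [1], equivalence queries can be replaced by random examples. This gives PAC learning with value queries under every distribution on rational points of length at most $L$.

## 4 A Motivating Example

Cut the square $[0,1)^2$ by the test $x_1+x_2-1$. Let $f$ equal $a$ on the lower triangle, $b$ on the upper triangle, and $0$ elsewhere. Recording the jumps of $f$ along $x_1$, and then the jumps of those jumps along $x_2$, gives
$$f=\Big(a\,\mathbf 1\{x_1\ge0\}+(b-a)\,\mathbf 1\{x_1\ge1-x_2\}-b\,\mathbf 1\{x_1\ge1\}\Big)\Big(\mathbf 1\{x_2\ge0\}-\mathbf 1\{x_2\ge1\}\Big).$$

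Three observations can be made.

1. The expansion depends only on $f$. If $a=b$, the diagonal is invisible to queries, and it also disappears from the formula.
2. After multiplying out, each coefficient is an alternating sum of four values of $f$ near a vertex. It can therefore be measured.
3. The coefficients form a $3\times2$ matrix of rank one.

The third observation matters in higher dimension. A generic $m$-dimensional simplex has $(m+1)!$ nonzero coefficients but only $2^{m+1}-1$ faces, so listing the coefficients is too slow. However, what remains after several jumps depends, up to sign, only on the face that has been reached. The number of faces therefore bounds the rank.

## 5 Main Results

### 5.1 Assumptions

The algorithms use only the following assumption.

**Assumption 1 (precision).** *The tests and the functions $\ell_i$ have height at most $2^B$. The learner is given $B$ and the size bounds that appear in its running time.*

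The second assumption is used only for the lower bound. Consider a hypergraph on $N$ vertices whose edges are ordered $k$-tuples of distinct vertices. It is *$(\gamma,\alpha)$-expanding* if every $t\le N^\gamma$ edges cover at least $\alpha kt$ vertices. Given a predicate $\Pi:\{0,1\}^k\to\{0,1\}$, Goldreich's generator [19] assigns a random bit to each vertex and outputs the value of $\Pi$ on each edge.

**Assumption 2 (pseudorandomness on expanders).** *There are $\gamma\in(0,1)$ and $\alpha\in(1/2,1)$ with the following property. For every $c$, there are arbitrarily large $k$ and predicates $\Pi$ such that, on every sequence of $(\gamma,\alpha)$-expanding hypergraphs with $N\to\infty$ and at most $N^c$ edges, polynomial-size circuits distinguish the output from uniform with advantage $o(1)$.*

This is a constant-locality form of the expander-based assumptions studied in [2, 3].

### 5.2 Theorems

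**Theorem 1.** *Under Assumption 1, every function (1) is exactly learnable by a deterministic algorithm in time $\mathrm{poly}(\Phi,d,B,L)$, with $O(d^2\Phi)$ equivalence queries. In particular, oblique forests of $T$ trees of depth $D$ are learnable in time $\mathrm{poly}(T,2^D,d,B,L)$.*

**Theorem 2.** *Under Assumption 1, for $d,n,s\ge2$, every function (1) is exactly learnable by a deterministic algorithm in time $(dn)^{O(\log s)}\,\mathrm{poly}(B,L)$. In particular, oblique forests of any depth with $s$ leaves in total are learnable in time $(ds)^{O(\log s)}\,\mathrm{poly}(B,L)$.*

**Theorem 3.** *Under Assumption 2, for every $C$ there is a constant $s$ such that no algorithm with value queries PAC learns functions (1) with at most $s$ terms in time $O((dn)^C)$. This holds for error $1/10$, confidence $9/10$, $B=4$, and targets with values in $\{0,1\}$.*

Each term of (1) is computed by a tree consisting of one path. Theorem 3 therefore rules out a polynomial-time learner for forests, in both the PAC and the exact model.

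An *activation region* of a ReLU network is a set with nonempty interior consisting of all inputs that give one sign vector of preactivations.

**Corollary 1.** *A feedforward ReLU network with rational weights and at most $q$ activation regions is exactly learnable in time polynomial in $q$, $L$ and its description length. The same holds for a sum of networks with $q$ regions in total.*

Since $q$ may be exponential in the number of neurons, this is consistent with [13].

**Remark 1.** The sign convention for tests only fixes how ties are broken. The algorithms below query $f$ only off the test hyperplanes. They therefore apply to any other tie rule, provided the counterexamples or the distribution avoid these hyperplanes. Corollary 1 needs no such proviso.

### 5.3 Proof Sketch

**1. Measure iterated jumps.** Coefficients in the triangular expansion are alternating sums of values of the target.

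**2. Bound the rank by the number of faces.** Every iterated jump of a polyhedron is zero or, up to sign, the indicator of a projected face.

**3. Learn the coefficient tensor.** A wrong prediction is turned into a wrong coefficient by bisection. This reveals a new hyperplane or enlarges an invertible submatrix, and both can happen only polynomially often.

**4. Recurse when there are too many faces.** For every hyperplane, one of the two restrictions of the target, or else its jump across the hyperplane, has at most two thirds of the terms. All three are learned in parallel.

**5. Hide a pseudorandom string.** A linear combination of $2^r$ cells can vanish unless each of $r$ blocks of coordinates selects a symbol. Real queries then reveal no more than discrete ones.

## 6 Proofs

The following lemma handles precision in both algorithms.

**Lemma 1.** *Let $x\in\mathbb Q^m$ have common denominator $N$, and let $M\ge1$ be an integer. Put $\delta=1/(8M^3N^3)$ and $x^{(M)}=x+(\delta,\dots,\delta^m)$.*

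*(a) An affine function $\psi$ of height at most $M$ is determined by any rational within $\delta^{m+1}$ of $\psi(x^{(M)})$, and can be computed from it in polynomial time.*

*(b) Every test of height at most $M$ is nonzero at $x^{(M)}$ and has the same outcome there as at $x$.*

*Proof.* Put $K=MN$ and write $\psi(x^{(M)})=\sum_{j=0}^m a_j\delta^j$, where $a_0=\psi(x)$ and $a_1,\dots,a_m$ are the slopes. Every $a_j$ has denominator at most $K$, and $|a_j|\le M$ for $j\ge1$.

Suppose $a_0,\dots,a_{j-1}$ are known. Subtracting their terms and dividing by $\delta^j$ gives $a_j$ with error at most $3M\delta<1/(2K^2)$. Distinct fractions with denominators at most $K$ differ by at least $1/K^2$, so continued fractions recover $a_j$. This proves (a). The same estimate shows that the first nonzero $a_j$ determines the sign, which proves (b). ∎

Queries along curves will also be used. Let the coordinates of $p(t)$ be rational Laurent polynomials with exponents of size $O(d)$. By Cauchy's root bound, all tests of height at most $M$ have constant outcomes on $p(t)$ for $t\ge t_0$. One can compute such a $t_0$ for which the length of $p(t_0)$ is at most $\mathrm{poly}(d)$ times the sum of $\log 2M$ and the length of the coefficients of $p$. The eventual value of a step function $g$ on the curve, written $g(p(\infty))$, thus costs one query.

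It suffices to prove Theorems 1 and 2 for step functions. Let $F(x)\in\mathbb Q^{d+1}$ be the coefficient vector of $\sum_{i:x\in P_i}\ell_i$. Each coordinate of $F$ is a step function with the same cells as $f$.

To evaluate $F(x)$, take $y=x^{(M)}$ with $M=2^B$, and let $N_y$ be its common denominator. The points $y$ and $y+e_j/(2MN_y)$, for $1\le j\le d$, all have the outcomes of $x$. Their $f$-values determine $F(x)$. One learner is run for each coordinate of $F$. A counterexample to the resulting hypothesis for $f$ is a counterexample for at least one coordinate, which is identified by evaluating $F$.

From now on, $f=\sum_i a_i\mathbf 1_{P_i}$.

### 6.1 Polynomial time in the number of faces

#### 6.1.1 Measure iterated jumps

A *letter at position* $k$ is either $-\infty$ or a rational affine function of $(x_{k+1},\dots,x_d)$. Letters of the second kind are called *finite*. A *word* has one letter at each position $1,\dots,d$. For a suffix $v=(\varphi_{k+1},\dots,\varphi_d)$, define the step function
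$$C_v(x_{k+1},\dots,x_d)=\prod_{j>k}\mathbf 1\{x_j\ge\varphi_j(x_{j+1},\dots,x_d)\}.$$

Let $g=\sum_\omega c(\omega)C_\omega$ be a finite sum over words. For a prefix $u$ with $k$ letters, put $g_u=\sum_v c(uv)C_v$, a function on $\mathbb R^{d-k}$. Then $g_\varnothing=g$, $g_\omega=c(\omega)$, and
$$g_u(\tau,y)=g_{u,-\infty}(y)+\sum_{\varphi\text{ finite}}\mathbf 1\{\tau\ge\varphi(y)\}\,g_{u\varphi}(y). \tag{2}$$

Fix $u=(\varphi_1,\dots,\varphi_k)$ and $y=(y_{k+1},\dots,y_d)$. Choose a sign $\sigma_j\in\{\pm1\}$ for each finite letter of $u$. Define a curve $p^\sigma(t)$, from the last coordinate to the first, by
$$p_j=\begin{cases}y_j+t^{-j},& j>k,\\ \varphi_j(p_{j+1},\dots,p_d)+\sigma_j\,t^{-(2d+1-j)},& j\le k,\ \varphi_j\text{ finite},\\ -t^{2d+1-j},& j\le k,\ \varphi_j=-\infty.\end{cases}$$

**Lemma 2.** $\displaystyle g_u(y)=\sum_\sigma\Big(\prod_j\sigma_j\Big)\,g(p^\sigma(\infty))$.

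*Proof.* By linearity, let $g=C_\omega$ with $\omega=(\psi_1,\dots,\psi_d)$. Fix $j\le k$. The vector $(p_{j+1},\dots,p_d)$ is an invertible affine image of the powers of $t$ introduced at those positions. Their exponents are distinct, nonzero, and smaller than $2d+1-j$ in absolute value. So, for large $t$, any nonzero affine function of this vector has absolute value strictly between $t^{-(2d+1-j)}$ and $t^{2d+1-j}$.

Consider the factor $\mathbf 1\{p_j\ge\psi_j\}$. If $\varphi_j=-\infty$, it equals $1$ exactly when $\psi_j=-\infty$. If $\varphi_j$ is finite and $\psi_j\neq\varphi_j$, it does not depend on $\sigma_j$, so its alternating sum over $\sigma_j$ is $0$. If $\psi_j=\varphi_j$ is finite, that sum is $1$.

Factors at later positions do not involve $\sigma_j$. Treating $j=1,\dots,k$ in this order therefore gives the indicator that $u$ is a prefix of $\omega$. By the tie rule, the remaining factors take their values at $y$. ∎

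In particular, the coefficients $c(\omega)$ are determined by $g$ and depend linearly on it. The same holds in every dimension.

#### 6.1.2 Bound the rank by the number of faces

For the rest of section 6.1, put $M=(d+1)!\,2^{B(d+1)}$.

**Lemma 3.** *The target has an expansion $f=\sum_\omega c(\omega)C_\omega$ with the following properties.*

*(a) Each $c(\omega)$ is a combination of the $a_i$ with coefficients in $\{0,\pm1\}$.*

*(b) At each position, the words in the support of $c$ use at most $\Phi$ finite letters, all of height at most $M$.*

*(c) Each word in the support has at most $\log_2\Phi$ finite letters.*

*(d) For each $k$, the matrix $(c(uv))$, with rows indexed by prefixes $u$ of $k$ letters, has rank at most $\Phi$.*

*Proof.* Let $R$ be a full-dimensional closed polyhedron with coordinates $(\tau,y)$, and let $\pi$ delete $\tau$. A facet $E$ that is not parallel to the $\tau$-axis lies on the graph of an affine function $\varphi_E$. Put $\epsilon_E=1$ if $E$ bounds $\tau$ from below, and $\epsilon_E=-1$ otherwise. Put $\chi=1$ if no facet bounds $\tau$ from below, and $\chi=0$ otherwise.

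For a.e. $y\in\pi R$, each finite endpoint of the fiber over $y$ lies in exactly one such facet. Hence, a.e.,
$$\mathbf 1_R(\tau,y)=\chi\,\mathbf 1_{\pi R}(y)+\sum_E\epsilon_E\,\mathbf 1\{\tau\ge\varphi_E(y)\}\,\mathbf 1_{\pi E}(y). \tag{3}$$
The functions $\varphi_E$ are distinct, and $\pi R$ and all $\pi E$ are full-dimensional.

Apply (3) repeatedly, starting from $\overline{P_i}$, and let $\pi_k$ delete the first $k$ coordinates. If $G$ is a face of $\overline{P_i}$, then a facet of $\pi_kG$ equals $\pi_kG'$ for a proper face $G'$ of $G$, namely its preimage in $G$.

Induction gives an expansion of $\mathbf 1_{P_i}$ in which, for every prefix $u$ with $k$ letters,
$$(\mathbf 1_{P_i})_u=0\quad\text{or}\quad(\mathbf 1_{P_i})_u=\pm\mathbf 1_{\pi_kG}\ \text{ a.e.} \tag{4}$$
Here $G$ is a face whose codimension is at least the number of finite letters in $u$. The expansion holds everywhere, since both sides are step functions. Multiplying by $a_i$ and summing gives the expansion of $f$. The case $k=d$ of (4) gives (a).

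A finite letter at position $k+1$ has as its graph the hyperplane $\pi_k(\operatorname{aff}G')$ for some face $G'$. So there are at most $\Phi$ such letters. Write $\operatorname{aff}G'=\{Ax=b\}$, using at most $d$ tests with independent normals. The equation of the projection is $\lambda^\top(Ax-b)=0$, where $\lambda$ spans the left kernel of the first $k$ columns of $A$. By Cramer's rule, $\lambda$ can be chosen integral with entries of absolute value at most $d!\,2^{Bd}$. This proves (b).

A face of codimension $K$ lies in at least $2^K$ faces, because a pointed $K$-dimensional polyhedral cone has at least $2^K$ faces. This proves (c).

By (4), the functions $f_u$ with $k$ letters span a space of dimension at most $\Phi$. By Lemma 2 in dimension $d-k$, the row $(c(uv))_v$ is a linear function of $f_u$. This proves (d). ∎

Every value $f_u(y)$ can now be computed in polynomial time. If $u$ has more than $\log_2\Phi$ finite letters, the value is $0$. Otherwise Lemma 2 gives it with at most $\Phi$ queries.

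#### 6.1.3 Turn a wrong prediction into a wrong coefficient

The learner keeps a set $\Sigma_k$ of letters at each position, all of which occur in the support of $c$. It also keeps matrices $A_k(\varphi)$ for $\varphi\in\Sigma_k$, and a scalar $H_d$. Its estimate of $c$ is
$$\hat c(\varphi_1,\dots,\varphi_d)=A_1(\varphi_1)\cdots A_d(\varphi_d)\,H_d$$
on $\Sigma_1\times\dots\times\Sigma_d$, and zero elsewhere. The hypothesis $h=\sum_\omega\hat c(\omega)C_\omega$ is the ordered matrix product
$$h(x)=\prod_{k=1}^d\Big(\sum_{\varphi\in\Sigma_k}\mathbf 1\{x_k\ge\varphi(x)\}\,A_k(\varphi)\Big)H_d. \tag{5}$$
Replacing the first factors by the matrices of the letters of $u$ gives $h_u$.

**Lemma 4.** *From a point $x$ with $h(x)\ne f(x)$, a word $\omega$ with $\hat c(\omega)\ne c(\omega)$ can be found in polynomial time.*

*Proof.* Let $g=f-h$ and $y=x^{(M)}$, with $\delta$ as in Lemma 1. All finite letters of $g$ have height at most $M$, so $g(y)=g(x)\ne0$.

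Suppose $u$ has $k-1$ letters and $g_u(y_k,y_{>k})\ne0$. If $g_{u,-\infty}(y_{>k})\ne0$, append $-\infty$ to $u$.

Otherwise, by (2), the function $\tau\mapsto g_u(\tau,y_{>k})$ vanishes at $-M(1+\|y\|_1)-1$ and is nonzero at $y_k$. Bisection finds $\tau<\tau'$ with different values and $\tau'-\tau\le\delta^{d+1}$. By (2), some letter $\varphi$ satisfies $\tau<\varphi(y)\le\tau'$ and $g_{u\varphi}(y_{>k})\ne0$. Lemma 1(a) recovers $\varphi$ from $\tau'$. Append it to $u$.

After $d$ steps, $g_\omega=c(\omega)-\hat c(\omega)\ne0$. ∎

#### 6.1.4 Learn the coefficient tensor

The first hypothesis is $0$. If it is wrong, Lemma 4 gives a word $\omega$ with $c(\omega)\ne0$. Initialize each $\Sigma_k$ with the $k$th letter of $\omega$, and put $U_k=\{\omega_{\le k}\}$ and $V_k=\{\omega_{>k}\}$ for $0\le k\le d$.

The matrices $H_k=(c(uv))_{u\in U_k,v\in V_k}$ will remain invertible. Define
$$A_k(\varphi)=\big(c(u\varphi v)\big)_{u\in U_{k-1},\,v\in V_k}\,H_k^{-1}.$$

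Given a counterexample to (5), compute $\omega=(\varphi_1,\dots,\varphi_d)$ by Lemma 4. If some $\varphi_k\notin\Sigma_k$, then $\hat c(\omega)=0$, so $\omega$ is in the support of $c$. Add its letters to the sets $\Sigma_k$.

Otherwise, consider the scalars
$$\theta_k=A_1(\varphi_1)\cdots A_k(\varphi_k)\,\big(c(u'\omega_{>k})\big)_{u'\in U_k}.$$
Since $\theta_0=c(\omega)$ and $\theta_d=\hat c(\omega)$, some $k$ has $\theta_{k-1}\ne\theta_k$. Consequently some $u\in U_{k-1}$ satisfies
$$c(u\varphi_k\omega_{>k})-\big(c(u\varphi_kv)\big)_{v\in V_k}\,H_k^{-1}\,\big(c(u'\omega_{>k})\big)_{u'\in U_k}\ne0. \tag{6}$$
Here $k<d$, because $V_d$ consists of the empty suffix and the left side vanishes for $k=d$. Add $u\varphi_k$ to $U_k$ and $\omega_{>k}$ to $V_k$. The left side of (6) is the Schur complement of the old $H_k$ in the new one, so the new matrix is invertible.

Every counterexample enlarges some $\Sigma_k$ or some $U_k$. By Lemma 3, $|\Sigma_k|\le\Phi+1$ and $|U_k|\le\Phi$. There are therefore at most $d(2\Phi+1)$ counterexamples. All matrix entries have polynomial length, by Lemma 3(a) and Cramer's rule. Running $d+1$ copies gives the first statement of Theorem 1.

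A face is determined by the tests that vanish on it, so a leaf at depth at most $D$ has at most $2^D$ faces. A forest of $T$ such trees has $\Phi\le T4^D$. This completes the proof of Theorem 1. ∎

#### 6.1.5 Count the faces of a ReLU network

Order the neurons topologically, and fix a realized sign vector in $\{-,0,+\}$. By induction over the neurons, the inputs with this sign vector form a set defined by affine equalities and strict inequalities, one for each neuron. Every preactivation is affine on this set and on its closure.

**Lemma 5.** *A network with $q$ activation regions realizes at most $q^2$ sign vectors.*

*Proof.* For a nonempty relatively open convex set $\Omega$, let $S(\Omega)$ count the sign vectors realized in $\Omega$. Let $q(\Omega)$ count those realized on a nonempty relatively open subset, and call the corresponding sets the regions of $\Omega$. It is shown by induction on $S(\Omega)$ that $S(\Omega)\le q(\Omega)^2$. The case $S(\Omega)=1$ is clear.

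Otherwise take the first neuron whose sign varies on $\Omega$. Its preactivation is affine on $\Omega$ and divides it into nonempty sets $\Omega^+,\Omega^0,\Omega^-$. Let $q^+,q^0,q^-$ be their numbers of regions. Then $q(\Omega)=q^++q^-$.

The closures of the regions of $\Omega^+$ cover $\Omega^0$. So each region of $\Omega^0$ has a relatively open piece inside one such closure $\overline R$. On the convex set $\overline R\cap\Omega^0$, each preactivation is affine and does not take both strict signs. Its sign is therefore constant on the relative interior of this set. Hence different regions of $\Omega^0$ require different regions $R$, and $q^0\le q^+$. Likewise $q^0\le q^-$.

It follows that $S(\Omega)\le(q^+)^2+(q^-)^2+q^+q^-\le q(\Omega)^2$. ∎

Distinct faces of a closed region have distinct sign vectors on their relative interiors. Each region thus has at most $q^2$ faces, and $\Phi\le q^3$.

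Replace the nonconstant inequalities of each region by the corresponding outcomes of tests. The indicators of the resulting cells sum to $1$ a.e., hence everywhere. Each cell lies in the closure of its region, so by continuity the network has the form (1). The bit length $B$ is polynomial in the description length. For a sum of networks, the face counts add. Theorem 1 now gives Corollary 1. ∎

### 6.2 Forests of any depth

#### 6.2.1 Split a step function in three ways

Let $g$ be a step function on $\mathbb R^m$ with $s$ terms. Suppose its tests lie in a set $\mathcal H$ of at most $n$ tests of height at most $M$. For $\eta\in\mathcal H$, put
$$g^+_\eta=g\,\mathbf 1\{\eta\ge0\},\qquad g^-_\eta=g\,\mathbf 1\{\eta<0\}.$$

Let $e$ be the unit vector of the first coordinate on which $\eta$ depends. Let $\iota:\mathbb R^{m-1}\to\{\eta=0\}$ be the parametrization that solves for this coordinate. Define the *jump*
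$$g^0_\eta(y)=g(p^+(\infty))-g(p^-(\infty)),\qquad p^\pm(t)=\iota\big(y+(t^{-1},\dots,t^{-(m-1)})\big)\pm t^{-m}e.$$

For any other $\eta'\in\mathcal H$, the function $\eta'\circ\iota$ is not identically zero. So $\eta'$ eventually has the same outcome on both curves. As a condition on $y$, this outcome is constant or is the outcome of a test of height at most $2M^2$.

Consequently, terms that do not use $\eta$ cancel in $g_\eta^0$, and each other term contributes at most one term. If $\iota(y)$ lies on no other test hyperplane, then $g^0_\eta(y)$ is the ordinary jump of $g$ there. Below, $y$ is identified with $\iota(y)$.

Suppose $s^+$ terms use the outcome $\eta\ge0$ and $s^-$ terms use $\eta<0$. The three functions have at most $s-s^-$, $s-s^+$ and $s^++s^-$ terms. These numbers sum to $2s$, so
$$\text{one of } g^+_\eta,\ g^-_\eta,\ g^0_\eta\text{ has at most } 2s/3\text{ terms}. \tag{7}$$
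Each of the three uses at most $n$ tests and can be evaluated with at most two queries to $g$.

#### 6.2.2 Sum the jumps along a segment

Let $a$ be a rational point on no test hyperplane, with common denominator $N$. The functions $\psi_\eta=\eta/\eta(a)$, for $\eta\in\mathcal H$, are distinct and have height at most $M'=\lceil MN(1+\|a\|_1)\rceil$.

Given $x$, put $x'=x^{(M')}$, so that $g(x')=g(x)$. A test separating $a$ from $x'$ vanishes on the segment $[a,x']$ at
$$z_\eta=a+\lambda_\eta(x'-a),\qquad \lambda_\eta=\frac1{1-\psi_\eta(x')}.$$
By Lemma 1(a), these points are distinct. The other tests do not vanish on the segment. Therefore, for every $z\in[a,x']$,
$$g(z)=g(a)+\sum_{\eta\text{ separating }a,\,x'}\big(\mathbf 1\{\eta(z)\ge0\}-\mathbf 1\{\eta(a)\ge0\}\big)\,g^0_\eta(z_\eta). \tag{8}$$

#### 6.2.3 Construct the recursive learner

A learner of level $0$ predicts $0$, and *stops* at its first counterexample.

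A learner of level $j\ge1$ keeps a list of known tests, initially empty. For each known test $\eta$, it runs three children of level $j-1$, with targets $g^+_\eta$, $g^-_\eta$ and $g^0_\eta$. It stops when all three children of one test have stopped.

Let $Q$ be the set of points $x$ such that, for every known test, the child for the side containing $x$ has stopped. The learner may hold an *anchor* $a\in Q$, together with $g(a)$. It predicts and updates as follows.

1. **The point $x$ is outside $Q$.** Use the prediction of the first running child whose side contains $x$. If it is wrong, pass $x$ to that child.

2. **The point $x$ is in $Q$ and there is no anchor.** Predict $0$. If this is wrong, take $a=x^{(M)}$ as the anchor.

3. **The point $x$ is in $Q$ and there is an anchor $a$.** For each known test separating $a$ from $x$, both side children have stopped, so the jump child is running. Predict by (8) at $z=x'$, using only the known tests and the predictions of their jump children.

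If the prediction in case 3 is wrong, check each jump prediction by queries. If one of them is wrong, pass its point $z_\eta$ to that child.

If all are correct, subtract $g(a)$ and the known terms of (8) from $g(z)$. The difference is zero at $a$ and nonzero at $x'$, and it changes only at crossings of unknown tests. Bisection locates one such $\lambda_\eta$ to any polynomial number of bits. As $\lambda_\eta$ is a nonzero rational of polynomial length, this gives $\psi_\eta(x')=1-1/\lambda_\eta$ to the accuracy required by Lemma 1(a), and hence gives $\eta$. Add $\eta$ to the list, start its three children, and discard the anchor.

Stopping a child can only enlarge $Q$. So an anchor stays in $Q$ until it is discarded.

#### 6.2.4 Bound the running time

Let $E_j$ be the largest number of counterexamples that a learner of level $j$ can receive, for any number of terms in its target. Each counterexample is passed to one of at most $3n$ children, reveals one of at most $n$ tests, or sets one of at most $n+1$ anchors. Hence
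$$E_0\le1,\qquad E_j\le3nE_{j-1}+2n+1,\qquad\text{so}\quad E_j\le(6n)^j.$$

A learner of level $j$ never stops if its target has fewer than $(3/2)^j$ terms. For $j=0$, the target is zero. For $j\ge1$, (7) and induction show that every test has a child that never stops. Thus the learner of level $j=\lfloor\log_{3/2}s\rfloor+1$ is exactly correct after at most $(6n)^j$ counterexamples.

The recursion contains $n^{O(j)}$ learners. At recursion depth $i$, the base-two logarithm of the height is at most $2^i(B+1)$, and one query costs at most $2^i$ queries to the original target. Passing a point to a child, or a query to a parent, multiplies the sum of its length and the logarithm of the height by at most $d^{O(1)}$. All numbers therefore have length at most $d^{O(j)}(B+L)$.

In one prediction or update, each learner's own work is polynomial in $n$ and these lengths. The total time is $(dn)^{O(j)}\mathrm{poly}(B,L)$, which proves Theorem 2. ∎

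### 6.3 The lower bound

Fix an integer $c>5C$. Take $k$ and $\Pi$ from Assumption 2 with $(1-\alpha)(1-\gamma)k>c$. These are constants, while $m\to\infty$. The vertices are the $N=km$ pairs $(j,a)$ with $1\le j\le k$ and $a\in\mathbb Z_m$. A vector $y\in\mathbb Z_m^k$ represents the edge $((1,y_1),\dots,(k,y_k))$.

#### 6.3.1 Construct an expander from small tables

Given tables $T_{i,j}:\mathbb Z_m^2\to\mathbb Z_m^k$, define $\Gamma_i:\mathbb Z_m^i\to\mathbb Z_m^k$ by $\Gamma_0=0$ and
$$\Gamma_i(x_1,\dots,x_i)=\sum_{j=1}^kT_{i,j}\big(\Gamma_{i-1}(x_1,\dots,x_{i-1})_j,\ x_i\big). \tag{9}$$
This follows Christiani, Pagh and Thorup [15]. The proof of the next lemma is included for completeness.

**Lemma 6.** *For large $m$, the tables can be chosen so that the $m^c$ edges $\Gamma_c(x)$ form a $(\gamma,\alpha)$-expanding hypergraph.*

*Proof.* The single edge $\Gamma_0$ is expanding. Suppose $\Gamma_{i-1}$ is expanding, and choose the tables $T_{i,j}$ uniformly at random.

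Let $S$ be a nonempty set of at most $N^\gamma$ strings in $\mathbb Z_m^i$. Consider the strings of $S$ that share one last symbol. Their prefixes are distinct. Since $\alpha>1/2$, some vertex is covered by exactly one of the corresponding edges of $\Gamma_{i-1}$. So some table entry is read by exactly one string of $S$, and the value of that string is uniform and independent of the others. Removing it and repeating shows that all values $\Gamma_i(x)$, $x\in S$, are independent and uniform.

Expose the vertices of $t$ such edges one at a time. Each repeats an earlier vertex with conditional probability at most $t/m$. The probability that some set fails to expand is therefore at most
$$\sum_{t\ge1}\Big(m^c\,2^k\,(N^\gamma/m)^{(1-\alpha)k}\Big)^t=o(1).$$
Fix good tables and continue up to $i=c$. ∎

#### 6.3.2 Encode the generator by a constant number of cells

Introduce a variable over $\mathbb Z_m$ for each $x_i$ and for each coordinate of each partial sum in (9). There are $r=c+ck^2$ variables. Let $o_1,\dots,o_k$ be those holding $\Gamma_c(x)$. Each addition in (9) is a constraint on at most four variables. The assignments satisfying all constraints correspond bijectively to the strings $x\in\mathbb Z_m^c$.

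Use one real coordinate $z_{v,a}$ for each variable $v$ and value $a$, so that $d=rm$. Call $(v,a)$ *selected* if $z_{v,a}\ge9/10$. Call a set $W$ of pairs $(v,a)$ *forbidden* if it consists of two values of one variable, or if it is a violating assignment to the variables of one constraint. Let $K$ be the cell defined by
$$\sum_{(v,a)\in W}z_{v,a}<|W|-\tfrac12\qquad\text{for all forbidden }W.$$
Since $|W|\le4$, no point of $K$ selects all pairs of a forbidden set. The indicator vector $z(x)$ of each satisfying assignment lies in $K$.

For $A\subseteq\mathbb Z_m$, put
$$O_{v,A}(z)=1-\mathbf 1\{z_{v,a}<9/10\text{ for all }a\in A\}.$$
Given the seed $\xi\in\{0,1\}^N$, let $A_j(b)=\{a:\xi_{(j,a)}=b\}$, and define
$$f_\xi=\mathbf 1_K\cdot\prod_{v\notin\{o_1,\dots,o_k\}}O_{v,\mathbb Z_m}\cdot\sum_{b\in\Pi^{-1}(1)}\ \prod_{j=1}^kO_{o_j,A_j(b_j)}. \tag{10}$$
Multiplying out gives at most $s=2^{r+k}$ cells with coefficients $\pm1$. There are $n=O(m^4)$ tests, all of height at most $10$.

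If $z\notin K$, or if some variable has no selected value, then $f_\xi(z)=0$. Otherwise the selected values form the satisfying assignment of a unique $x$. In that case $f_\xi(z)$ is the output bit of the generator on the edge $\Gamma_c(x)$. The case that applies, and the string $x$, can be determined without knowing $\xi$.

#### 6.3.3 Turn a learner into a distinguisher

Suppose a learner runs in time $O((dn)^C)=O(m^{5C})=o(m^c)$. Given a string $Y\in\{0,1\}^{m^c}$, simulate it for this much time on examples $(z(x),Y_x)$ with $x$ uniform. Answer each value query by $0$ or by the appropriate bit of $Y$, as just described. Finally draw a fresh $x$, and accept if the hypothesis returns $Y_x$ at $z(x)$ within its time bound.

If $Y$ comes from the generator, the simulation is exact, and the acceptance probability is at least $0.81$. If $Y$ is uniform, the fresh bit is unread with probability $1-o(1)$, so the acceptance probability is at most $1/2+o(1)$. With the tables hardwired, this is a polynomial-size distinguisher, contradicting Assumption 2. This proves Theorem 3. ∎

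## 7 Conclusion

Learning oblique forests with queries has been studied in unrestricted dimension and without general position. Their iterated jumps form a tensor whose rank is bounded by the number of faces. This gives polynomial time at logarithmic depth, and time polynomial in the number of regions for ReLU networks. At any depth, quasi-polynomial time suffices. Under Assumption 2, polynomial time is impossible, which separates oblique from axis-parallel forests.

Two questions are not settled here. Theorem 3 shows that the exponent must grow with the number of terms, but it does not match the exponent $O(\log s)$ of Theorem 2. Also, the construction (10) relies on cancellation between trees, so it leaves open whether a single arbitrary oblique tree of unrestricted depth is learnable in polynomial time, as a single axis-parallel tree is [9, 21].
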